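\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Exact Rates and a Central Limit Theorem for the\\
Empirical Hitting Function of Random Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The law of a random compact set is determined by its probabilities of hitting compact
test sets. We study the error of their empirical estimates, uniformly over all compact
test sets, for a random convex set in $\R^d$ with a normal or similarly regular location
and an arbitrary size distribution $F$. For $d\geq4$ we find the exact order of this
error for every convex shape. It is an explicit function of $F$ and of the distance from
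the shape to its floating bodies, and it is minimax optimal. For random intervals and
for smooth planar shapes we again find the exact order, and we show that the functional
central limit theorem holds if and only if $\int_0^1\exp\{-tr^d/F(r)\}\,dr/r$ is finite
for all $t>0$. That theorem never holds for $d\geq3$. It also fails for the bivariate
normal random interval of Sun and Ralescu, whose error has order
$\sqrt{\log\log n/n}$. For the remaining shapes in dimensions two and three our bounds
agree up to a factor $\log n$.
\end{abstract}

\section{Introduction}
Set-valued observations arise when a quantity is only known to lie in a region, and also
when the region itself is what is measured. For such data the role of the distribution
function is played by the hitting function $T(K)=P(A\cap K\neq\emptyset)$. By the
Choquet theorem, its values on compact sets determine the law of the random set $A$. See
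Matheron (1975) and Molchanov (2005). If $\hat T_n(K)$ is the fraction of $n$ independent
copies of $A$ that hit $K$, the analogue of the Kolmogorov--Smirnov statistic is
\[
  D_n=\sup_{K\text{ compact}}|\hat T_n(K)-T(K)|.
\]
For real observations, much of statistical inference rests on two facts: the
Kolmogorov--Smirnov statistic has order $n^{-1/2}$, and the empirical process has a
Gaussian limit. We ask what becomes of these facts for random convex sets.

Sun and Ralescu (2012) added a random size to the Gaussian random sets of Lyashenko
(1983) and obtained the Normal hierarchical random interval $A=\epsilon+\eta I_0$.
Following Heinrich (1993), they fitted it by matching $T$ to $\hat T_n$ on test
intervals, and they suggested extensions to higher dimensions. Test intervals do not
carry the whole law, however. The identity
\[
  T([a,b])=1-P(\max A<a)-P(\min A>b)
\]
shows that they see only the two marginal laws of the endpoints. A contrast or a
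goodness-of-fit test that is to detect every departure from a model must use more test
sets, and this leads to $D_n$.

Uniform laws of large numbers for $\hat T_n$ go back to Molchanov (1987). Limit theorems
are available when the family of test sets obeys an entropy condition; see Molchanov
(1997). For random points and convex test sets, the entropy bound of Bronshtein (1976) is
the basic tool. The central limit theorem holds there in the plane (Bolthausen (1978))
and fails in $\R^3$ (Dudley (1982)), and the rate for $d\geq4$ is $n^{-2/(d+1)}$; see Kur
et al.\ (2019) and Han (2019). For translates of one ball or one cube, our problem
concerns parallel sets, which Jog (2020) studied with applications to learning theory.
Their boundaries are semiconvex or Lipschitz, so classical entropy bounds apply, much as
they do to transport potentials in Manole and Niles-Weed (2024). Such arguments depend on
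a given order of smoothness and on sizes bounded away from zero. We know of no earlier
determination of the order of $D_n$ for a general shape or a general size distribution.

In this paper we treat both. Let $F$ be the distribution function of $\eta$, and let
$\tau(v)$ be the greatest height of a cap containing the fraction $v$ of the volume of
$I_0$. For $d\geq4$, every convex body $I_0$ and every $F$, we prove
\begin{equation}\label{eq:headline}
  \E D_n\asymp\sup_{0<r\leq1}F(r)\,\tau\Big(\frac1{nF(r)r^d}\Big).
\end{equation}
In low dimensions a second term appears, because a test set can choose at each location
the size at which the sample fluctuates most. This term leads to a necessary and
sufficient condition for the central limit theorem. The results allow $I_0$ to be random.
They cover Minkowski factor models, random smooth bodies and randomly rotated polytopes.

There are two main steps. The first is an entropy bound for unions of translates of an
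arbitrary convex body. It uses the regions of Macbeath (1952), in the tradition of Ewald
et al.\ (1970) and B\'ar\'any and Larman (1988), and a midpoint device modeled on the
parametrization of monotone maps by Minty (1962). The second is a Whitney decomposition
of the complement of the test set. It shows that different sizes compete for the same
volume, so that their contributions combine as a maximum. The threshold argument in this
step is borrowed from prophet inequalities (Samuel-Cahn (1984)). Our integral test has
the form found by Chibisov (1964) and O'Reilly (1974) for weighted empirical processes,
and a related iterated logarithm occurs in Qian (1998).

Section \ref{sec:model} describes the model and its geometry. Section \ref{sec:main}
states the theorems, Section \ref{sec:ex} works out examples, and Section \ref{sec:con}
concludes. The theorems are proved in Section \ref{sec:proofs}. The Appendix contains the
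proofs of the propositions and two lemmas.

\section{The hierarchical model in $\R^d$}\label{sec:model}
\subsection{Definition}
A convex body is a compact convex set with nonempty interior. We write $|\cdot|$ for
volume and for the Euclidean norm, and $B$ for the closed unit ball. A body $X$ is a
\emph{summand} of $X'$ if $X'=X+J$ for some compact convex set $J$. The standard facts
about convex bodies used below are in Schneider (2014).

We consider the random set, or \emph{grain},
\begin{equation}\label{eq:model}
  A=\epsilon+I,\qquad I=\eta I_0.
\end{equation}
The location $\epsilon$ is a random vector in $\R^d$, the size $\eta$ is a positive
random variable, and the shape $I_0$ is a fixed or random convex body. The letters $c,C$
denote positive constants that may depend on the model but not on $n$, and $a\asymp b$
means $cb\leq a\leq Cb$.

\subsection{Model properties}
The grain hits $K$ exactly when $\epsilon\in K-I$. We therefore need to understand the
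sets $K+M$, where $M$ is a convex body and $K$ is an arbitrary compact set. Let $M$
contain the origin in its interior. After a change of the unit of length we assume
\begin{equation}\label{eq:norm}
  [-2,2]^d\subset M.
\end{equation}
For a unit vector $u$, and $h$ at most the width of $M$ in direction $u$, the \emph{cap}
of direction $u$ and height $h$ is
$\{x\in M:\langle u,x\rangle\geq\max_M\langle u,\cdot\rangle-h\}$. Define
\[
  \tau_M(v)=\text{the greatest height of a cap of $M$ of volume }v|M|,\qquad 0<v\leq1.
\]
For small $v$ this is comparable to the Hausdorff distance between $M$ and its floating
body, the set that remains when all such caps are removed.

\begin{proposition}\label{prop:growth}
For $0<\theta\leq1$ and $0<v\leq1$, the function $\tau=\tau_M$ satisfies
\begin{equation}\label{eq:growth}
  c\,\theta^{2/(d+1)}\tau(v)\leq\tau(\theta v)\leq\theta^{1/d}\tau(v).
\end{equation}
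\end{proposition}

Given a function $\tau$ satisfying (\ref{eq:growth}), put
\[
  t_j=\tau(2^{-j}),\qquad H_j=\sum_{i=0}^j2^it_i.
\]
Then $H_j\leq C2^jt_j$ if $d\geq2$, and $H_j\leq C(j+1)$ if $d=1$. The next proposition
requires no regularity of $M$ or $K$.

\begin{proposition}\label{prop:entropy}
Let $\tau=\tau_M$ and $R_0>0$. For every $j$ with $t_j\leq1/4$ there is a family of at
most $e^{CH_j}$ compact sets that contains, for each compact $K\subset R_0B$, a set $U$
with
\[
  K+(1-t_j)M\subset U\subset K+M.
\]
Here $C$ depends only on $M$ and $R_0$.
\end{proposition}

\section{The empirical hitting function}\label{sec:main}
\subsection{Definitions}
We observe $n$ independent copies of (\ref{eq:model}). Every compact set is a decreasing
limit of finite unions of closed dyadic cubes, and the hitting indicators converge along
such a sequence. Hence $D_n$ is a countable supremum and is measurable. We say that
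\emph{the central limit theorem holds} if $\sqrt n(\hat T_n-T)$ converges weakly, in the
supremum norm over all compact sets, to a tight Gaussian process.

Let $F(r)=P(\eta\leq r)$. For integers $k\geq0$ put
\[
  F_k=F(2^{-k}),\qquad \lambda_k=n2^{-kd}F_k,\qquad a_k=(2^{kd}F_k)^{1/2}.
\]
Thus $\lambda_k$ is of the order of the expected number of grains of size at most
$2^{-k}$ located in a cube of side $2^{-k}$ near the origin. For $nF_0\geq1$ let $k_n$ be
the last index with $\lambda_k\geq1$. We will use the relations
\begin{equation}\label{eq:id}
  2^{kd}\sqrt{\lambda_k}=\sqrt n\,a_k,\qquad \sqrt n\,F_k=a_k\sqrt{\lambda_k},\qquad
  \lambda_k\geq2^{(k_n-k)d}\quad(k\leq k_n).
\end{equation}
Given $\tau$, set
\[
  \Lambda(\mu)=\sum_{0\leq j\leq\log_2\max(\mu,1)}2^{j/2}t_j,\qquad
  \bar\tau(v)=\sqrt v\,\Lambda(1/v)\quad(0<v\leq1),
\]
and let $\tau(v)=\bar\tau(v)=\tau(1)$ for $1\leq v\leq\infty$. The rates are expressed
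through
\[
  \rho_n=\max_{k\geq0}F_k\,\tau(1/\lambda_k),\qquad
  \bar\rho_n=\max_{k\geq0}F_k\,\bar\tau(1/\lambda_k),\qquad
  \Gamma_n=\min\Big\{t>0:\sum_{k=0}^{k_n}e^{-t^2/a_k^2}\leq e^{-1}\Big\}.
\]
Note that $\Gamma_n\geq a_k$ for $k\leq k_n$. By (\ref{eq:growth}), $\rho_n$ has the
order of the right side of (\ref{eq:headline}).

\subsection{Theoretical results}
Our first assumption concerns the location and the other two concern the shape.

\begin{assumption}\label{as:1}
The law of $(\epsilon,\eta,I_0)$ is $p(x,s,X)\,dx\,\pi(ds,dX)$ for a probability measure
$\pi$. The density satisfies $p\leq Ce^{-c(|x|+s)}$ and is bounded away from zero when
$(x,s)$ stays in a bounded set. Also $F(1)>0$.
\end{assumption}

\begin{assumption}\label{as:2}
There are a convex body $M$, normalized as in (\ref{eq:norm}), and a constant $R\geq1$
such that $M\subset I_0\subset RM$ almost surely.
\end{assumption}

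\begin{assumption}\label{as:3}
One of the following holds.
\begin{itemize}
\item[(a)] Almost surely $M$ is a summand of $I_0$, and $I_0$ is a summand of $RM$. In
this case we take $\tau=\tau_M$.
\item[(b)] We have $d\geq2$, the variables $\eta$ and $I_0$ are independent under $\pi$,
and with positive probability $I_0$ has a vertex, that is, a point whose normal cone has
nonempty interior. In this case we take $\tau(v)=v^{1/d}$.
\end{itemize}
\end{assumption}

Assumption \ref{as:1} holds if $\epsilon$ is nondegenerate normal and independent of
$(\eta,I_0)$, and $\eta$ has an exponential moment. The condition $F(1)>0$ only fixes the
unit of size. Nothing is assumed about $F$ near zero.

Assumption \ref{as:3}(a) holds for every fixed shape, and it is automatic when $d=1$. It
holds for factor models $I_0=\sum\zeta_iM_i$ with $0\in M_i$ and $\zeta_i\in[1,R]$, which
include random boxes. By Blaschke's rolling theorem it also holds, with $M$ a ball, when
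the principal curvatures of $I_0$ lie between two positive constants. Case (b) includes
random polytopes with any law of orientation. In both cases $\tau$ satisfies
(\ref{eq:growth}).

\begin{theorem}\label{thm:rate}
Under Assumptions \ref{as:1}--\ref{as:3}, for all large $n$,
\begin{equation}\label{eq:main}
  c\Big(\rho_n+\frac{\Gamma_n}{\sqrt n}\Big)\leq\E D_n\leq
  C\Big(\bar\rho_n+\frac{\Gamma_n}{\sqrt n}\Big).
\end{equation}
The ratio of the two sides is $O(\log n)$. Moreover:
\begin{itemize}
\item[(i)] If $d\geq4$, then $\E D_n\asymp\rho_n$.
\item[(ii)] If
\begin{equation}\label{eq:dini}
  \int_0^1\tau(v)\,v^{-3/2}\,dv<\infty,
\end{equation}
then $\E D_n\asymp F_{k_n+1}+\Gamma_n/\sqrt n$.
\item[(iii)] Without Assumption \ref{as:3}, the upper bound in (\ref{eq:main}) holds with
$\tau(v)=v^{1/d}$, and the lower bound holds with $F_{k_n+1}$ in place of $\rho_n$.
\end{itemize}
\end{theorem}

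Condition (\ref{eq:dini}) always holds for $d=1$. For $d=2$ it holds in case (a) whenever
$M$ has a $C^{1,\alpha}$ boundary with $0<\alpha\leq1$, since then
$\tau_M(v)\leq Cv^{(1+\alpha)/(2+\alpha)}$. By the bounded differences inequality,
$D_n=\E D_n+O_P(n^{-1/2})$ in all cases.

\begin{theorem}\label{thm:clt}
Suppose Assumptions \ref{as:1}--\ref{as:3} hold. Under (\ref{eq:dini}), the central limit
theorem holds if and only if
\begin{equation}\label{eq:test}
  \int_0^1\exp\Big\{-\frac{t\,r^d}{F(r)}\Big\}\frac{dr}{r}<\infty
  \qquad\text{for every }t>0,
\end{equation}
where the integrand is zero if $F(r)=0$. If $d\geq3$, the central limit theorem does not
hold.
\end{theorem}

The slow rates in high dimensions cannot be avoided by using another estimator. Let
$\mathcal N$ be the set of laws $P'$ of $(\epsilon,\eta,I_0)$ with
$1/2\leq dP'/dP\leq3/2$.

\begin{theorem}\label{thm:minimax}
Suppose Assumptions \ref{as:1}--\ref{as:3} hold and $d\geq4$. Then for all large $n$,
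\[
  \inf_{\tilde T_n}\sup_{P'\in\mathcal N}\E_{P'}\sup_K|\tilde T_n(K)-T_{P'}(K)|
  \asymp\rho_n,
\]
where the infimum is over all estimators. This order is attained by $\hat T_n$.
\end{theorem}

\begin{remark}
The contrast $\sup_K|T_\theta(K)-\hat T_n(K)|$ has a limit that separates any two laws.
If the model is correctly specified, the triangle inequality shows that a minimizer
$\hat\theta$ satisfies $\sup_K|T_{\hat\theta}(K)-T(K)|\leq2D_n$. So the upper bounds
above apply to this minimum contrast estimator for any parameter space.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Power laws}
Many shapes have $\tau_M(v)\asymp v^\gamma$. Some exponents for $d\geq2$ are as follows.
\begin{center}
\begin{tabular}{ccccc}
\hline
$M$ & polytope & lens bounded by two spheres & $\ell_p$ ball, $1\leq p\leq2$ &
$C^2$ body\\
$\gamma$ & $1/d$ & $2/(d+2)$ & $p/(d-1+p)$ & $2/(d+1)$\\
\hline
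\end{tabular}
\end{center}
Suppose that $F(r)\asymp r^\beta$ near zero. For $k\leq k_n$ the terms defining $\rho_n$
are geometric in $k$ up to constants, so $\rho_n\asymp n^{-\gamma}+n^{-\beta/(\beta+d)}$.
Also $a_k^2\asymp2^{k(d-\beta)}$ and $k_n\asymp\log n$. For $\gamma\neq1/2$, Theorem
\ref{thm:rate} gives
\begin{equation}\label{eq:power}
  \E D_n\asymp
  \begin{cases}
    \sqrt{\log\log n/n}, & \text{if }\gamma>1/2\text{ and }\beta=d,\\
    n^{-\min\{1/2,\ \gamma,\ \beta/(\beta+d)\}}, & \text{otherwise.}
  \end{cases}
\end{equation}
The boundary of the central limit theorem is finer than any power. Take $d=1$ and
$F(r)\asymp r(\log\log(1/r))^{-\kappa}$ near zero. Then $\E D_n=O(n^{-1/2})$ if and only
if $\kappa\geq1$, while the central limit theorem holds if and only if $\kappa>1$.

\subsection{The Normal hierarchical model}
In the numerical work of Sun and Ralescu (2012), the location and the size are jointly
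normal, so the size can be arbitrarily close to zero.

\begin{corollary}
Let $(\epsilon,\eta)$ have a nondegenerate normal law on $\R^{d+1}$, let $I_0$ be any
fixed convex body, and let $A=\epsilon+\eta I_0$. Then
\[
  \E D_n\asymp\sqrt{\frac{\log\log n}{n}}\quad\text{if }d=1,\qquad
  \E D_n\asymp n^{-1/(d+1)}\quad\text{if }d\geq2.
\]
\end{corollary}

To see this, move an interior point $x_0$ of $I_0$ to the origin and replace $\epsilon$
by $\epsilon+\eta x_0$. Regard $|\eta|$ as the size and $\pm I_0$ as a random shape.
Assumptions \ref{as:1} and \ref{as:2} hold, with an exponential size under $\pi$, and
$F(r)\asymp r$. For $d=1$ apply (\ref{eq:power}) with $\beta=\gamma=1$. For $d\geq2$
apply Theorem \ref{thm:rate}(iii). There $\bar\tau(v)\leq Cv^{1/(d+1)}$, and each of
$F_{k_n+1}$, $\bar\rho_n$ and $\Gamma_n/\sqrt n$ has order $n^{-1/(d+1)}$.

Thus the bivariate normal random interval just fails the central limit theorem. This does
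not conflict with the asymptotic normality proved by Sun and Ralescu, which concerns a
contrast integrated over test intervals. Conditioning on $\eta\geq\eta_0$ for any
$\eta_0>0$ restores the central limit theorem.

\section{Conclusion}\label{sec:con}
The uniform accuracy of the empirical hitting function is governed by the cap heights of
the shape and by the frequency of small grains. Two questions are not settled here. When
$\tau(v)$ is close to $\sqrt v$, as for polygons in the plane and smooth bodies in
$\R^3$, the two sides of (\ref{eq:main}) may differ by a factor $\log n$. For shape laws
outside Assumption \ref{as:3}, such as a uniformly rotated lens in $\R^3$, we have only
Theorem \ref{thm:rate}(iii), which is sharp when small grains are frequent enough.

\section{Proofs}\label{sec:proofs}
Let $P_n$ be the empirical law of the triples $(\epsilon,\eta,I_0)$ and let
$\nu=n(P_n-P)$. Write $V_K=\{A\cap K=\emptyset\}$, so that $nD_n=\sup_K|\nu(V_K)|$. For
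$k\in\mathbb Z$, a grain has \emph{class} $k$ if $2^{-k-1}<\eta\leq2^{-k}$, and a
half-open dyadic cube has \emph{level} $k$ if its side is $2^{-k}$. For a cube $Q$ of
level $k$ put
\[
  \Omega_Q=\{\epsilon\in Q,\text{ class }k\},\qquad Q^*=\bar Q+2^{-k}RM.
\]
By (\ref{eq:norm}) and Assumption \ref{as:2},
\begin{equation}\label{eq:sandwich}
  Q\subset A\subset Q^*\quad\text{on }\Omega_Q.
\end{equation}
The \emph{middle} of a cube is the concentric cube with half its side.

\subsection{Proof of Theorem \ref{thm:rate}: the upper bound}\label{sec:upper}
\emph{Step 1: very small and large grains.} The grains of class greater than $k_n$
contribute at most $2nF_{k_n+1}$ to $n\E D_n$. This is at most $Cn\bar\rho_n$, because
$\lambda_{k_n+1}<1$.

For cubes of negative level, the exponential decay of $p$ allows us to apply Lemma 2 of
the Appendix with $\mu=\beta_Q\lambda_0$. Here $\beta_Q\leq1$ does not depend on $n$, and
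$\sum_Q\sqrt{\beta_Q}<\infty$. These cubes together contribute at most
$C\sqrt{\lambda_0}\,\Lambda(\lambda_0)\leq Cn\bar\rho_n$. In the rest of this subsection
all levels and classes lie between $0$ and $k_n$.

\emph{Step 2: decomposition of a test set.} Fix $K$. Call $Q$ \emph{free} if
$Q^*\cap K=\emptyset$, \emph{blocked} if $Q\cap K\neq\emptyset$, and \emph{active}
otherwise. Subcubes of a free cube are free. Put
$\Omega_Q^+=\bigcup_{Q'\subset Q}\Omega_{Q'}$. By (\ref{eq:sandwich}), the part of $V_K$
in our classes is the disjoint union of the events $\Omega_Q^+$ over maximal free cubes
and the events $\Omega_Q\cap V_K$ over active cubes. Let $\mathcal W(K)$ consist of these
two kinds of cubes.

The maximal free cubes are disjoint. A point in the middle of an active cube of level $k$
has distance between $2^{-k}/4$ and $C2^{-k}$ from $K$. So the middles of the active
cubes have bounded overlap. Hence for every unit cube $Q_z=z+[0,1)^d$, $z\in\mathbb Z^d$,
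\begin{equation}\label{eq:pack}
  \sum_{Q\in\mathcal W(K),\ Q\subset Q_z}|Q|\leq C.
\end{equation}

\emph{Step 3: one cube.} Let $\Delta_Q$ be the supremum of $|\nu|$ over the event
$\Omega_Q^+$ and all the events $\Omega_Q\cap V_K$. For $Q\subset Q_z$ of level $k$ put
$\mu_Q=\alpha_z\lambda_k$, where $\alpha_z=e^{-c|z|}$. By Assumption \ref{as:1} we have
$nP(\Omega_Q^+)\leq C\mu_Q$, and Lemma 2 gives
\begin{equation}\label{eq:mean}
  \E\Delta_Q\leq C\sqrt{\mu_Q}\,\Lambda(\lambda_k)\leq C\sqrt{\alpha_z}\,|Q|\,n\bar\rho_n.
\end{equation}
We use the inequality of Bousquet (2002). If $\Delta$ is the supremum of $|\nu|$ over
countably many events, each of probability at most $\sigma^2/n$, then
\[
  P\Big(\Delta>\E\Delta+\sqrt{2x(\sigma^2+2\E\Delta)}+x/3\Big)\leq e^{-x},\qquad x>0.
\]
Since also $\E\Delta_Q\leq C\mu_Q$, the variable $\Delta_Q-\E\Delta_Q$ is stochastically
dominated by $C_1\sqrt{\mu_QX}+X$, with $X$ standard exponential. Therefore, for
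$y\geq0$,
\begin{equation}\label{eq:tail}
  \E\big(\Delta_Q-\E\Delta_Q-C_1y\sqrt{\mu_Q}\big)_+
  \leq C\big(\sqrt{\mu_Q}\,e^{-y^2}+\mu_Q^{1/4}\big).
\end{equation}
For $\mu_Q\geq1$ this follows from the domination, and for $\mu_Q<1$ from
$\E\Delta_Q\leq C\mu_Q$.

\emph{Step 4: all cubes.} Put $y_k=\Gamma_n/a_k$ and
$\theta_Q=\E\Delta_Q+C_1y_k\sqrt{\mu_Q}$. By (\ref{eq:id}) and (\ref{eq:mean}),
$\theta_Q\leq C\sqrt{\alpha_z}\,|Q|(n\bar\rho_n+\sqrt n\,\Gamma_n)$. Using
(\ref{eq:pack}), we get for all $K$ simultaneously
\[
  \sum_{Q\in\mathcal W(K)}\Delta_Q\leq C(n\bar\rho_n+\sqrt n\,\Gamma_n)
  +\sum_{\text{all }Q}(\Delta_Q-\theta_Q)_+.
\]
Each unit cube contains $2^{kd}$ cubes of level $k$. By (\ref{eq:tail}) and
(\ref{eq:id}), the last sum has expectation at most
\[
  C\sum_z\alpha_z^{1/4}\sum_{k=0}^{k_n}\sqrt n\,a_k\big(e^{-y_k^2}+\lambda_k^{-1/4}\big)
  \leq C\sqrt n\,\Gamma_n.
\]
This proves the upper bound. Assumption \ref{as:3} entered only through Lemma 2, so the
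upper bound in (iii) follows as well.

\subsection{Proof of Theorem \ref{thm:rate}: the lower bound}\label{sec:lower}
Let $\{Z_i\}$ be a Poisson process of intensity $nP$, with independent random signs
$\xi_i$. For a class $\mathcal C$ of events put
\[
  \mathcal R(\mathcal C)=\E\sup_{G\in\mathcal C}\Big|\sum_i\xi_i1_G(Z_i)\Big|.
\]
By Jensen's inequality, $\mathcal R$ does not increase if we discard the points outside a
fixed set. The same expectation for a sample of fixed size is increasing and subadditive
in that size. So $\mathcal R$ is at most twice its value for size $n$. If all events of
$\mathcal C$ have probability at most $\delta$, symmetrization (van der Vaart and Wellner
(1996), Lemma 2.3.6) then gives
\begin{equation}\label{eq:sym}
  \mathcal R(\mathcal C)\leq4\,\E\sup_{G\in\mathcal C}|\nu(G)|+2\delta\sqrt n.
\end{equation}
The single test set $\{0\}$ shows that $\E D_n\geq c/\sqrt n$. Hence
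$\mathcal R:=\mathcal R(\{V_K\})\leq Cn\E D_n$.

Call $k\geq0$ \emph{good} if $F_{k+1}\leq\frac34F_k$. In that case class $k$ has measure
$\asymp F_k$ under both $P$ and $\pi$.

\emph{Step 1: shattered events.} We construct $q\geq cn\rho_n-1$ disjoint events
$G_1,\dots,G_q$, with $P(G_l)\asymp1/n$, that are \emph{shattered}. This means that for
each $\sigma\subset\{1,\dots,q\}$ there is a compact $K_\sigma$ such that, on $G_l$, the
grain hits $K_\sigma$ if and only if $l\in\sigma$.

If $\lambda_k\geq2^d$ and $k$ is not good, then (\ref{eq:growth}) gives
$F_{k+1}\tau(1/\lambda_{k+1})\geq\frac32F_k\tau(1/\lambda_k)$. So the maximum defining
$\rho_n$ is attained either at an index with $\lambda_k<2^d$ or at a good index
$k\leq k_n$.

Suppose first that $\lambda_k<2^d$. Choose at least $c2^{kd}$ cubes $Q\subset[0,1)^d$ of
level $k$ whose sets $Q^*$ are disjoint. The events $\{\epsilon\in Q,\ \eta\leq2^{-k}\}$
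are shattered by unions of the cubes $\bar Q$. Each has probability
$\asymp\lambda_k/n\leq C/n$. Merge them into groups of probability between $1/n$ and
$C/n$, and drop any remainder. This gives at least $cnF_k-1$ shattered events. Assumption
\ref{as:3} was not used here.

Now let $k\leq k_n$ be good, and put $r=2^{-k}$ and $v=1/\lambda_k$. We claim that there
are a direction $u$, a height $h\asymp\tau(v)$, a symmetric convex body $Y$ with
$|Y|\leq Cv$, and a set of \emph{admissible} pairs $(\eta,I_0)$ of class $k$ and
$\pi$-measure $\asymp F_k$, with the following property. For admissible pairs, the cap
$W_I$ of $I=\eta I_0$ of direction $u$ and height $hr$ satisfies
\begin{equation}\label{eq:cap}
  |W_I|\asymp vr^d,\qquad W_I-W_I\subset rY.
\end{equation}

In case (a), let $W$ be a cap of $M$ of volume $v|M|$ and height $\tau(v)$. Let $u$ be
its direction, let $h=\tau(v)/2$, and admit all pairs of class $k$. A summand of a body
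has a translate inside that body touching any given supporting hyperplane. Now $(r/2)M$
is a summand of $I$, and $I$ is a summand of $rRM$. So $W_I$ contains a translate of
$(r/2)W$ and lies in a translate of $rRW$. Take $Y=R(W-W)$. Its volume is at most $Cv$ by
the Rogers--Shephard inequality.

In case (b), by countability there are $u$ and $\omega>0$ such that, with positive
probability, some $e\in I_0$ satisfies $\langle u,x-e\rangle\leq-\omega|x-e|$ for all
$x\in I_0$. Admit the pairs of class $k$ with this property, and take $h=v^{1/d}$ and
$Y=(2h/\omega)B$. Then $W_I$ lies in a ball of radius $hr/\omega$ and contains a
homothetic copy of $I$ with ratio $ch$. This proves the claim.

By (\ref{eq:cap}), $Y$ reaches height $h$ in direction $u$. Its section $Y\cap u^\perp$
therefore has $(d-1)$-volume at most $d|Y|/(2h)\leq Cv/h$. Fix $L>\operatorname{diam}(RM)$
and consider the hyperplanes $\langle u,x\rangle=iLr$, with $i\in\mathbb Z$ and
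$|iLr|\leq1/2$. On each of them choose a maximal set of points of $B$ whose differences
lie outside $rY$. Comparing volumes, each hyperplane carries at least $ch/(vr^{d-1})$
points. The total number is at least $ch/(vr^d)\geq cnF_k\tau(1/\lambda_k)$.

For each chosen point $b$, let $G_b$ be the event that $(\eta,I_0)$ is admissible and
$b-\epsilon\in W_I$. Then $P(G_b)\asymp F_kvr^d=1/n$. On $G_b$ the grain contains $b$,
and it does not reach the other hyperplanes. If it contained another chosen point $b'$ of
the same hyperplane, we would have $b'-\epsilon\in W_I$ and so $b-b'\in rY$, which is
excluded. Thus the events $G_b$ are disjoint and are shattered by finite sets. This
completes the construction.

Keep only the Poisson points in $\bigcup G_l$. Choose $\sigma$ so that $K_\sigma$ is
missed exactly on those $G_l$ whose sum of signs is positive. Each sum is positive with
probability at least $c$, so $\mathcal R\geq cq$. It follows that $\E D_n\geq c\rho_n$.
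The first case alone, with $k=k_n+1$, gives $\E D_n\geq cF_{k_n+1}$ without Assumption
\ref{as:3}.

\emph{Step 2: choosing a size at each location.} Let $\mathcal G$ be a set of good
indices $k\leq k_n$. We show that for every $t>0$,
\begin{equation}\label{eq:stop}
  \mathcal R\geq c\,t\sqrt n\,\min\Big\{1,\sum_{k\in\mathcal G}e^{-t^2/a_k^2}\Big\}.
\end{equation}
Fix an integer $s$ with $RM\subset(-2^{s-2},2^{s-2})^d$. At the cost of a factor $s$, we
may assume that all members of $\mathcal G$ are congruent modulo $s$. A \emph{box} of
index $k\in\mathcal G$ is a dyadic cube $S\subset[0,2^s)^d$ of side $2^{s-k}$. Its grains
are those of class $k$ located in its middle, and they lie in the interior of $S$.
Discard all grains that belong to no box.

Let $X_S$ be the sum of the signs of the grains of $S$. The $X_S$ are independent, and
each is the difference of two independent Poisson variables with the same mean
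$m_S\asymp\lambda_k\geq1$. For a Poisson variable $N$ and $m'=m+y\sqrt m$, the
Cauchy--Schwarz inequality applied to the likelihood ratio gives
\[
  P_{m'}(N\geq m')^2\leq e^{y^2}P_m(N\geq m'),
\]
where the subscript is the mean. For $m\geq c$, both $P_{m'}(N\geq m')$ and
$P_m(N\leq m)$ are bounded below. Hence $P(X_S\geq y\sqrt{m_S})\geq ce^{-y^2}$ for all
$y\geq0$.

Call a box of index $k$ \emph{marked} if $X_S\geq(t/a_k)\sqrt{m_S}$. By (\ref{eq:id}),
this implies $X_S\geq ct\sqrt n\,|S|$. Let $K$ be a closed ball containing $[0,2^s]^d$,
with the interiors of the maximal marked boxes removed. A grain of class at most $k-s$ is
too large to fit in a box of index $k$. Since grains are connected, a retained grain
misses $K$ if and only if its own box is contained in a maximal marked box.

The event that $S$ is a maximal marked box depends only on $S$ and the boxes containing
it. So the boxes strictly inside $S$ contribute zero in expectation, and
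\[
  \mathcal R\geq\E\sum_{S\text{ maximal marked}}X_S
  \geq ct\sqrt n\;\E\Big|\bigcup_{S\text{ marked}}S\Big|.
\]
Each point of $[0,2^s)^d$ lies in one box of each index. By independence it is covered
with probability at least $1-\exp\{-c\sum_{k\in\mathcal G}e^{-t^2/a_k^2}\}$. This proves
(\ref{eq:stop}).

\emph{Step 3: the remaining indices.} Write $w_k=e^{-t^2/a_k^2}$. If $k$ is not good,
then $a_{k+1}^2\geq\frac32a_k^2$. So a run of such indices ending just before an index
$j$ contributes at most
\begin{equation}\label{eq:run}
  \sum_{i\geq1}w_j^{(3/2)^i}\leq Cw_j
\end{equation}
to $\sum_kw_k$, provided $w_j$ is bounded away from $1$.

Take $t=C_*\sqrt n\,\E D_n$ with $C_*$ large. By (\ref{eq:stop}), the sum of $w_k$ over
good $k\leq k_n$ is at most $C/C_*$. If $k_n$ is not good, then (\ref{eq:id}) and Step 1
give $a_{k_n}\leq\frac43\sqrt n\,F_{k_n+1}\leq Ct/C_*$, so $w_{k_n}$ is small too. By
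(\ref{eq:run}), $\sum_{k\leq k_n}w_k\leq e^{-1}$ once $C_*$ is large enough. Thus
$\Gamma_n\leq C_*\sqrt n\,\E D_n$. This completes the proof of (\ref{eq:main}) and of
(iii).

\subsection{Proof of Theorem \ref{thm:rate}: comparison of the bounds}
Let $d\geq4$ and $v\leq1$. By (\ref{eq:growth}),
$\bar\tau(v)\leq C\tau(v)\sum_{2^j\leq1/v}(2^jv)^{1/10}\leq C\tau(v)$, so
$\bar\rho_n\leq C\rho_n$. Also $\tau(v)\geq cv^{2/5}$, which gives
$a_k=\sqrt n\,F_k\lambda_k^{-1/2}\leq C\sqrt n\,\rho_n\lambda_k^{-1/10}$ for $k\leq k_n$.
With (\ref{eq:id}) this yields $\Gamma_n\leq C\sqrt n\,\rho_n$, and (i) follows.

Under (\ref{eq:dini}), $\Lambda$ is bounded. Then
$F_k\bar\tau(1/\lambda_k)\leq Ca_k/\sqrt n\leq C\Gamma_n/\sqrt n$ for $k\leq k_n$, and
(ii) follows.

In general, (\ref{eq:growth}) bounds each term $\sqrt v\,2^{j/2}t_j$ of $\bar\tau(v)$ by
$C\sqrt v$ if $d\leq2$, and by $C\tau(v)$ if $d\geq3$. For $v\geq1/n$ there are
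$O(\log n)$ terms. So the ratio of the two sides of (\ref{eq:main}) is $O(\log n)$. \qed

\subsection{Proof of Theorem \ref{thm:clt}}
For $2^{-k-1}\leq r\leq2^{-k}$ we have $2^{-d}a_{k+1}^2\leq F(r)/r^d\leq2^da_k^2$. So
(\ref{eq:test}) is equivalent to the convergence of $\sum_ke^{-t^2/a_k^2}$ for all $t>0$.

\emph{Sufficiency.} Assume (\ref{eq:dini}) and (\ref{eq:test}), and put
\[
  \Gamma^{(m)}=\inf\Big\{t>0:\sum_{k\geq m}e^{-t^2/a_k^2}\leq e^{-1}\Big\}.
\]
Then $\Gamma^{(m)}\to0$, and $a_k\leq\Gamma^{(m)}$ for $k\geq m$. Repeat Section
\ref{sec:upper} using only classes and levels $k\geq m$. Since $\Lambda$ is bounded and
$\sqrt n\,F_k\leq a_k$ for $k>k_n$, we obtain
\[
  \E\sup_K\big|\nu(V_K\cap\{\eta\leq2^{-m}\})\big|\leq C\sqrt n\,\Gamma^{(m)}.
\]
For a cube $Q$ of level less than $m$, Lemma 2 bounds
$n^{-1/2}\E\sup_K|\nu(\Omega_Q\cap V_K)|$ by $C\sqrt{\mu/n}$, with $\mu$ as in Section
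\ref{sec:upper}. These bounds do not depend on $n$ and are summable over all such cubes.

Hence, up to an error whose expected supremum is arbitrarily small uniformly in $n$, the
process $n^{-1/2}\nu(V_K)$ is a finite sum of processes $n^{-1/2}\nu(\Omega_Q\cap V_K)$.
Condition (\ref{eq:dini}) implies $\sum_j\sqrt{t_jH_j}<\infty$. By Lemma 2, each of the
corresponding classes has a finite $L_2$ bracketing entropy integral, and so is a Donsker
class by Ossiander (1987). The whole process is therefore asymptotically tight. Its
finite-dimensional laws converge to normal laws, and the central limit theorem follows.

\emph{Necessity.} Assume that the central limit theorem holds. Then $\sqrt n\,\E D_n$ is
bounded, and the process is asymptotically equicontinuous in mean (van der Vaart and
Wellner (1996), Lemma 2.3.11 and Corollary 2.3.12). The first fact and Theorem
\ref{thm:rate} give $\sup_ka_k<\infty$. The second fact and (\ref{eq:sym}) give
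\begin{equation}\label{eq:equi}
  \mathcal R(\mathcal C_n)=o(\sqrt n)
\end{equation}
whenever $\mathcal C_n$ consists of events $V_{K'}\setminus V_K$, $K'\subset K$, whose
probabilities tend to zero uniformly. The same holds for events $V_K$ of uniformly
vanishing probability, by comparison with one fixed member of $\mathcal C_n$.

Suppose that $\sum_ke^{-t^2/a_k^2}=\infty$ for some $t>0$. Then $k_n\to\infty$. As the
$a_k$ are bounded, every run of indices that are not good is finite, and (\ref{eq:run})
shows that the sum over good indices diverges. Choose $m_n\to\infty$ so slowly that the
sum over good $k\in[m_n,k_n]$ is at least $1$ for large $n$.

Apply Step 2 of Section \ref{sec:lower} to these indices, with the ball $m_nB$. A grain
that misses one of the resulting test sets has $|\epsilon|>m_n$ or $\eta\leq2^{s-m_n}$,
and this event has probability tending to zero. Yet the proof of (\ref{eq:stop}) gives
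$\mathcal R(\mathcal C_n)\geq ct\sqrt n$ for the class of these events $V_K$. This
contradicts (\ref{eq:equi}), so (\ref{eq:test}) holds.

\emph{The case $d\geq3$.} Suppose that the central limit theorem holds. As above, the
$a_k$ are bounded, so there is a good $k$ with $F_k>0$. Fix it. In Step 1 of Section
\ref{sec:lower}, use only the hyperplane $\langle u,x\rangle=0$. It yields
$q\geq cn\tau(1/\lambda_k)\geq c\sqrt n$ shattered events, by (\ref{eq:growth}). On each
of them the grain misses $K'=nB\cap\{\langle u,x\rangle\geq2hr\}$. So the class
$\mathcal C_n$ of events $V_{K'}\setminus V_{K'\cup K_\sigma}$ has
$\mathcal R(\mathcal C_n)\geq c\sqrt n$.

On each event of $\mathcal C_n$, either $A\not\subset nB$ or
$0\leq\max_A\langle u,\cdot\rangle\leq2hr$. Since $h\to0$, the probability of this tends
to zero. Again (\ref{eq:equi}) is contradicted. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}
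The laws in $\mathcal N$ satisfy the assumptions with the same $\pi$, with uniform
constants, and with comparable functions $F$. So the upper bound follows from Theorem
\ref{thm:rate}(i).

For the lower bound take the shattered events $G_1,\dots,G_q$ of Section \ref{sec:lower}.
Since $n\rho_n\to\infty$, we may assume that $q$ is even and $q\geq cn\rho_n$. For
$\zeta\in\{-1,1\}^{q/2}$ and $\delta=c_0/n$ define
\[
  \frac{dP_\zeta}{dP}=1+\delta\sum_{i=1}^{q/2}\zeta_i
  \Big(\frac{1_{G_{2i-1}}}{P(G_{2i-1})}-\frac{1_{G_{2i}}}{P(G_{2i})}\Big).
\]
For small $c_0$ these laws belong to $\mathcal N$. If $\zeta$ and $\zeta'$ differ in one
coordinate, the squared Hellinger distance between $P_\zeta$ and $P_{\zeta'}$ is at most
$Cc_0^2/n$. Their $n$-fold products are then within $1/2$ in total variation. By
shattering, $\sup_K|T_{P_\zeta}(K)-T_{P_{\zeta'}}(K)|$ is at least $2\delta$ times the
Hamming distance between $\zeta$ and $\zeta'$, for all $\zeta,\zeta'$. Assouad's lemma
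(Tsybakov (2009), Theorem 2.12) bounds the risk below by $cq\delta\geq c\rho_n$. \qed

\section{Appendix}
\subsection{Proof of Proposition \ref{prop:growth}}
Take a cap of volume $v|M|$ and height $h$, and shrink it by the factor $\theta^{1/d}$
about one of its top points. The result has volume $\theta v|M|$ and lies in the cap of
the same direction and height $\theta^{1/d}h$. This gives the upper bound.

For the lower bound, let $W$ be a cap of volume $v|M|$ and height $h=\tau(v)$. Move one
of its top points to the origin. Then $W=M\cap\{\ell\geq-h\}$ for a linear form $\ell$ of
norm one with $\ell\leq0$ on $M$. By John's theorem and the Rogers--Shephard inequality,
there is an inner product $(\cdot,\cdot)$, with norm $\|\cdot\|$, whose unit ball
contains $W-W$ and has volume at most $Cv$. The cap contains a homothetic copy of $M$
with ratio $ch$, so $\|y\|\leq C|y|/h$ for all $y$.

Let $x_0$ maximize $\ell(x)+\frac h4\|x\|^2$ over $W$. Comparison with $x=0$ gives
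$\ell(x_0)\geq-h/4$. Put $\ell'=\ell+\frac h2(x_0,\cdot)$. This form has Euclidean norm
at most $C$, and expansion about $x_0$ gives
\[
  \ell'(x-x_0)\leq-\tfrac h4\|x-x_0\|^2,\qquad x\in W.
\]
For $0<s\leq1/16$ let $W'=\{x\in M:\ell'(x-x_0)\geq-sh\}$. A point $x\in W'\cap W$
satisfies $\|x-x_0\|\leq2\sqrt s$, and hence
\[
  \ell(x)=\ell(x_0)+\ell'(x-x_0)-\tfrac h2(x_0,x-x_0)\geq-h/4-sh-h\sqrt s>-h.
\]
So the convex set $W'$ contains $x_0$ and avoids the base of $W$. It follows that
$W'\subset W$, and that $W'$ is a cap of $M$ of height at least $csh$.

At a point $y$ of the base of $W$ we have $\|y\|\leq1$ and $|\ell'(y)|\geq h/2$. Measured
in the norm $\|\cdot\|$, the set $W'$ therefore lies in a slab of width $2s$ and in a
ball of radius $2\sqrt s$. Thus $|W'|\leq Cs^{(d+1)/2}v$. Take $s=c\,\theta^{2/(d+1)}$
with $c$ so small that $|W'|\leq\theta v|M|$. Then $\tau(\theta v)\geq csh$, as required.
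\qed

\subsection{Lemma 1}
For $w\in M$ let $N(w)=(M-w)\cap(w-M)$. This is the Macbeath region at $w$, moved to the
origin. The following facts are classical; see Kneser (1951) for the Euclidean case of
the first, and B\'ar\'any and Larman (1988) for the comparison of caps with Macbeath
regions behind the second. We include the short proofs.
\begin{itemize}
\item[(i)] \emph{If $K$ is compact, $X$ is a convex body with the origin in its interior,
and $0<s\leq r$, then $|K+rX|\leq(r/s)^d|K+sX|$.}
\item[(ii)] \emph{If $\tau_M(v)<1$ and $w\in(1-\tau_M(v))M$, then
$|N(w)|\geq d^{-d}v|M|$.}
\end{itemize}

\begin{proof}
(i) Let $K$ be finite and ordered. Assign each $x$ to the first $a\in K$ that minimizes
the gauge of $X$ at $x-a$. By the triangle inequality, the cell of $a$ is star-shaped
about $a$. So the homothety with center $a$ and ratio $s/r$ maps the part of $K+rX$ in
this cell into the part of $K+sX$ in it. Sum over the cells. For compact $K$, use finite
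sets $K'$ with $K'\subset K\subset K'+\delta X$ and let $\delta\to0$.

(ii) By (\ref{eq:norm}), every cap with $w$ on its base has height at least $\tau_M(v)$,
and hence volume at least $v|M|$. Let $g$ be the centroid of the polar body of $M-w$. If
$y$ belongs to this polar body, so does $g-(y-g)/d$. For $x\in M-w$ with
$\langle x,g\rangle\geq0$, we deduce that $\langle-x/d,y\rangle\leq1$ for all such $y$.
Thus $-x/d\in M-w$, and so $x\in dN(w)$. Therefore $w+dN(w)$ contains a cap with $w$ on
its base, or all of $M$ if $g=0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:entropy}}
We use three elementary properties. For $w,w'\in M$ and $m=(w+w')/2$, convexity gives
\begin{equation}\label{eq:mac}
  N(w)+N(w')\subset2N(m),\qquad
  N(m+y)\supset\tfrac34N(m)\quad\text{for }y\in\tfrac14N(m).
\end{equation}
For convex bodies $N,N'$ symmetric about the origin,
\begin{equation}\label{eq:comp}
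  |N+N'|\leq\kappa|N|\quad\text{implies}\quad N'\subset\kappa N.
\end{equation}
Indeed, if $y\in N'$ has $N$-norm $s$, then $N+[-y,y]$ contains $\lfloor s\rfloor+1$
translates of $N$ with disjoint interiors.

Put $v_j=d^{-d}2^{-j}|M|$ and $M_j=\{w\in M:|N(w)|\geq v_j\}$. By Lemma 1(ii),
$(1-t_j)M\subset M_j$. We construct, by induction on $j$, compact sets $U_j(K)$ with
\begin{equation}\label{eq:ind}
  K+M_j\subset U_j(K)\subset K+M.
\end{equation}
Start with the first $j$ for which $t_j\leq1/4$. The set $M_j$ has positive distance from
the boundary of $M$. So we may let $U_j(K)$ be the union of the closed cubes of a fine
fixed grid that meet $K+M_j$. This leaves finitely many possibilities. It now suffices to
show that each value $U$ of $U_j(K)$ leaves at most $\exp(C2^jt_j)$ possibilities for
$U_{j+1}(K)$.

\emph{Step 1: candidate pairs.} Define
\[
  K_U=\{a\in R_0B:a+M_j\subset U\},\qquad
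  \mathcal P=\{(a,b):a\in K_U,\ b\notin U,\ b-a\in M_{j+1}\}.
\]
Both depend only on $U$, and $K_U$ is a compact set containing $K$. By definition,
\begin{equation}\label{eq:cross}
  b-a\notin M_j\quad\text{for all }a\in K_U\text{ and all }b\notin U.
\end{equation}
For a pair in $\mathcal P$ write $w=b-a$ and $z=(a+b)/2$. We call $z+\frac18N(w)$ its
\emph{territory}.

\emph{Step 2: territories lie in a thin shell.} The territory of $(a,b)$ is contained in
both $a+\frac12M$ and $b-\frac12M$. If it met $K_U+(\frac12-t_j)M$, then $b$ would belong
to $K_U+(1-t_j)M\subset U$, which is false. So every territory lies in
\[
  (K_U+\tfrac12M)\setminus\big(K_U+(\tfrac12-t_j)M\big).
\]
By Lemma 1(i) this shell has volume at most $Ct_j$. Each territory has volume at least
$c2^{-j}$. Fix a maximal family of pairs $(a_i,b_i)\in\mathcal P$ with disjoint
territories. It has at most $C2^jt_j$ members.

\emph{Step 3: pairs with intersecting territories are comparable.} Suppose that the
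territories of $(a,b)$ and $(a',b')$ meet, and let $m=(w+w')/2$. By (\ref{eq:mac}),
$z-z'\in\frac14N(m)$. The key identity is
\[
  b-a'=m+(z-z').
\]
With (\ref{eq:mac}) it gives $N(b-a')\supset\frac34N(m)$. Hence $|N(m)|<(4/3)^dv_j$ by
(\ref{eq:cross}). Since $N(w)\subset2N(m)$ and $|N(w)|\geq v_j/2$,
\[
  |N(w)+N(m)|\leq3^d|N(m)|\leq\kappa|N(w)|,\qquad\kappa=2\cdot4^d.
\]
By (\ref{eq:comp}), $N(m)\subset\kappa N(w)$, and in the same way
$N(m)\subset\kappa N(w')$. Moreover $(w-w')/2\in N(m)$, so
$b-b'=(z-z')+(w-w')/2\in\frac54N(m)$. We conclude that
\begin{equation}\label{eq:close}
  b\in b'+2\kappa N(w'),\qquad N(w')\subset2\kappa N(w).
\end{equation}

\emph{Step 4: refinement.} Put $N_i=N(b_i-a_i)$. Cover each $b_i+2\kappa N_i$ by a
bounded number of translates of $(4\kappa)^{-1}N_i$, and call these translates
\emph{cells}. There are at most $C2^jt_j$ cells, and they depend only on $U$. Let
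$U_{j+1}(K)$ be the union of $U$ and of those cells that are contained in $K+M$. This
leaves at most $\exp(C2^jt_j)$ possibilities, and $U_{j+1}(K)\subset K+M$.

Let $b\in(K+M_{j+1})\setminus U$. Choose $a\in K$ with $(a,b)\in\mathcal P$. By
maximality its territory meets that of some $(a_i,b_i)$. By (\ref{eq:close}), $b$ lies in
one of the cells attached to $i$, and that cell is contained in
\[
  b+(2\kappa)^{-1}N_i\subset b+N(b-a)\subset a+M\subset K+M.
\]
So $b\in U_{j+1}(K)$, and (\ref{eq:ind}) holds for $j+1$. \qed

\subsection{Lemma 2}
\emph{Let Assumption \ref{as:2} hold. Take $\tau=\tau_M$ if Assumption \ref{as:3}(a)
holds, or $\tau(v)=v^{1/d}$ in any case. Let $Q$ be a dyadic cube, and suppose that
$nP\leq C\mu\,|Q|^{-1}dx\otimes\pi'$ on $\Omega_Q$ for some probability measure $\pi'$.
Then for each $j\geq0$ the events $\Omega_Q\cap V_K$ are covered by at most $e^{CH_j}$
brackets $L\subset\Omega_Q\cap V_K\subset L'$ with $nP(L'\setminus L)\leq C\mu t_j$.
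Moreover,}
\[
  \E\sup_K|\nu(\Omega_Q\cap V_K)|\leq C\sqrt\mu\,\Lambda(\mu).
\]
\emph{The constants do not depend on $Q$, $\mu$ or $\pi'$.}

\begin{proof}
By scaling and translation take $Q=[0,1)^d$ and $1/2<\eta\leq1$. By (\ref{eq:sandwich})
we may assume $K\subset Q^*$. All events below are intersected with $\Omega_Q$. If
$t=t_j>1/4$, the trivial bracket suffices. Otherwise it is enough to find brackets whose
difference, for each fixed $I$, occupies a set of locations of volume at most $Ct$.

\emph{Brackets under Assumption \ref{as:3}(a).} Write $-I=M'+J$, where $M'=-M/2$ and $J$
is uniformly bounded. Proposition \ref{prop:entropy}, scaled by $-1/2$, provides $U$ with
$K+(1-t)M'\subset U\subset K+M'$. The hitting event $\{\epsilon\in K+M'+J\}$ lies between
$\{\epsilon\in U+J\}$ and $\{\epsilon\in U+tM'+J\}$. On their difference, $\epsilon$ lies
in
\[
  \big(K+J+(1+t)M'\big)\setminus\big(K+J+(1-t)M'\big).
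\]
This set has volume at most $Ct$ by Lemma 1(i). Take complements.

\emph{Brackets for $\tau(v)=v^{1/d}$.} The case $d=1$ is already covered, so let
$d\geq2$. Let $o$ be the center of $Q$. Let $\mathcal A$ consist of all convex bodies
between $o+\frac12B$ and $o+C_0B$, where $C_0$ is so large that
$\epsilon+2I\in\mathcal A$ on $\Omega_Q$. The radial functions $\varrho_X$ of the bodies
$X\in\mathcal A$ about $o$ are uniformly bounded and uniformly Lipschitz. So are the
functions
\[
  f_K=\sup\{\varrho_X:X\in\mathcal A,\ X\cap K=\emptyset\},\qquad\sup\emptyset=0.
\]
Such functions have a $t$-net in the supremum norm with at most
$\exp(Ct^{1-d})=\exp(C2^jt_j)$ elements (van der Vaart and Wellner (1996), Theorem
2.7.1). If $\|f-f_K\|_\infty\leq t$, then
\[
  \{\varrho_A<f-t\text{ everywhere}\}\subset V_K\subset
  \{\varrho_A\leq f+t\text{ everywhere}\}.
\]
On the difference, $\varrho_A\leq f_K+2t$ everywhere and $\varrho_A\geq f_K-2t$
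somewhere. Recall that $B\subset I$. By the first inequality, every point of
$\epsilon+(1-3t)I$ lies in a member of $\mathcal A$ that misses $K$. By the second, the
radial function of $\epsilon+(1+3t)I\in\mathcal A$ exceeds $f_K$ somewhere, so this body
hits $K$. Thus $\epsilon\in(K-(1+3t)I)\setminus(K-(1-3t)I)$. This set has volume at most
$Ct$ by Lemma 1(i).

\emph{Chaining.} If $\mu<1$, the expected supremum is at most
$2nP(\Omega_Q)\leq C\sqrt\mu$. Let $\mu\geq1$ and $j_*=\lfloor\log_2\mu\rfloor$. For each
$K$ and $j\leq j_*$ choose a bracket $L_j\subset L_j'$ as above. Then
\[
  |\nu(\Omega_Q\cap V_K)|\leq|\nu(L_0)|+\sum_{j=1}^{j_*}|\nu(L_j)-\nu(L_{j-1})|
  +|\nu(L'_{j_*}\setminus L_{j_*})|+C\mu t_{j_*}.
\]
By (\ref{eq:growth}), $nP(L_j\triangle L_{j-1})\leq C\mu t_j$. For at most $e^H$
functions $g$ with $|g|\leq1$ and $nPg^2\leq\sigma^2$, where $H\geq c$, Bernstein's
inequality gives $\E\max|\nu(g)|\leq C(\sigma\sqrt H+H)$. The expected supremum is
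therefore at most
\[
  C\sum_{j=0}^{j_*}\big(\sqrt{\mu t_jH_j}+H_j\big)+C\mu t_{j_*}.
\]
For $d\geq2$ we have $H_j\leq C2^jt_j$ and $2^j\leq\mu$, so this is at most
$C\sqrt\mu\,\Lambda(\mu)$. For $d=1$ we have $t_j\asymp2^{-j}$ and $H_j\leq C(j+1)$, so
it is at most $C\sqrt\mu$.
\end{proof}

\end{document}
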